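\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KRR}{\mathrm{KRR}}
\newcommand{\Etest}{\mathcal{E}_{\mathrm{test}}}
\newcommand{\pconv}{\overset{\mathbb{P}}{\to}}

\title{Deep Bayesian Networks Beyond the Kernel Regime:\\ A Staircase of Feature-Learning Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide Bayesian neural network performs kernel ridge regression (KRR). From $n$ samples in dimension $d$, it therefore learns only polynomials of degree $k$ with $d^k\lesssim n$. We prove that a deep network of finite width $p$ climbs a second staircase, governed by $n^2/p$. The target is any Lipschitz function of finitely many hidden random polynomials. With two or more hidden layers, the network discovers a hidden polynomial of degree $k$ when $n^2/p\gg d^k$, and misses it when $n^2/p\ll d^k/\log d$. Its posterior mean is asymptotically the conditional expectation of the target given the discovered polynomials, plus KRR applied to the residual. This gives the exact limiting test error on each step, for $n\asymp d^m$ and $p\ge n^{3/2+\varepsilon}$. The thresholds are the same at every depth of at least two. For a hidden polynomial of degree $k\ge2$, a network with one hidden layer remains a kernel method well past the threshold.
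\end{abstract}

\section{Introduction}

Consider a fully connected network with $L$ hidden layers of width $p$:
\begin{equation}\label{eq:net}
s^0(x)=\frac{x}{\sqrt d},\qquad s^\ell(x)=\frac1{\sqrt p}\,\phi\big(W^\ell s^{\ell-1}(x)\big)\quad(1\le\ell\le L),\qquad f(x)=a\cdot s^L(x).
\end{equation}
Under the prior, all entries of $a,W^1,\dots,W^L$ are independent standard Gaussians. Given training samples $\{x_i,y_i\}_{i=1}^n$ and $\lambda>0$, the posterior is the prior reweighted by $\exp\{-\frac1{2\lambda}\sum_i(y_i-f(x_i))^2\}$. We study the \emph{posterior mean} $\hat f$ and its \emph{test error}
\[
\Etest=\E_{x_{\rm new}}\big[f_*(x_{\rm new})-\hat f(x_{\rm new})\big]^2,
\]
where $f_*$ is the function that generates the labels.

If $p\to\infty$ with the data fixed, $\hat f$ becomes the KRR predictor with ridge $\lambda$ and an inner-product kernel \cite{neal,lee,matthews,hron}. Limits of this kind are a main reason for studying KRR in high dimensions, and its learning curve on the sphere is now known precisely. The curve is a staircase on which polynomials of degree $m$ are acquired at $n\asymp d^m$ \cite{ghorbani}. Hu and Lu \cite{hulu} computed the exact error at each transition for a single-index teacher; see also \cite{misiakiewicz,xiao,saeed}.

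For which widths does this curve describe the network, and what replaces it at smaller widths? We answer both questions for teachers $f_*=g(P_1,\dots,P_J)$, where the $P_j$ are hidden random polynomials and $g$ is Lipschitz. The single-index teacher is the case of one polynomial of degree one. We find that $n^2/p$ acts as a sample size for the hidden features. Once it exceeds $d^k$, the network learns every function of the hidden polynomials of degree at most $k$. Whatever these polynomials do not explain is treated exactly as KRR would treat it. All of this happens at widths polynomially larger than $n$.

The closest earlier work is that of Rubin, Davidovich and Ringel \cite{rubin}. They predict scaling exponents for feature learning by comparing, heuristically, the prior costs of several candidate patterns. In one pattern a few neurons specialize to a feature, and for a linear feature this costs order $\sqrt{pd}$. Our lower bound on the evidence is a rigorous form of that construction for polynomial features. The main difficulty is the converse, which must exclude every cheaper pattern, including those in which several layers cooperate.

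Quantitative Gaussian approximations \cite{trevisan} and large deviation principles \cite{papagiannouli} for deep posteriors concern a fixed data set. The regime $p\asymp n$ has been studied by methods of statistical physics \cite{li,pacelli,twofluid}. Teachers with a hidden polynomial were used in \cite{nichani,wang} to show that three-layer networks trained layer by layer can outperform kernels. Those papers bound the sample complexity of specific algorithms from above. Here all layers are inferred jointly, and we identify the predictor on both sides of each threshold.

\section{Main Results}

\subsection{Model}

The inputs $x_i$ are independent with the uniform law $\tau$ on the sphere of radius $\sqrt d$ in $\R^d$. Let $Y_{k1},\dots,Y_{kN_k}$ be an orthonormal basis of the spherical harmonics of degree $k$. The vector $u_k(x)=N_k^{-1/2}(Y_{k1}(x),\dots,Y_{kN_k}(x))$ has unit length for every $x$. Fix degrees $k_1,\dots,k_J\ge1$, not necessarily distinct. The labels are
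\[
y_i=f_*(x_i)+z_i,\qquad f_*=g(P_1,\dots,P_J),\qquad P_j(x)=\xi_j\cdot u_{k_j}(x).
\]
The standard Gaussian vectors $\xi_j$, the noise variables $z_i\sim\mathcal N(0,\sigma_z^2)$ and the inputs are all independent. For each $x$, the vector $(P_j(x))_{j\le J}$ is standard Gaussian.

Let $H_k$ be the orthonormal Hermite polynomials and $G\sim\mathcal N(0,1)$. Write
\[
\phi=\sum_{k\ge0}\phi_kH_k,\qquad g(t_1,\dots,t_J)=\sum_{\iota\in\mathbb Z_{\ge0}^J}g_\iota\prod_jH_{\iota_j}(t_j),\qquad \kappa(t)=\sum_{k\ge0}\phi_k^2t^k .
\]
When $\E\phi(G)^2=1$, the infinite-width kernel of layer $\ell$ is $\cK^\ell(x,x')=\kappa^{\circ\ell}(x\cdot x'/d)$. We denote the Taylor coefficients of $\kappa^{\circ L}$ by $\mu_k$. Put $K=[\cK^L(x_i,x_{i'})]_{i,i'\le n}$ and $R=(K+\lambda I_n)^{-1}$. The KRR predictor for a label vector $v\in\R^n$ is
\[
\KRR[v](x)=\sum_i(Rv)_i\,\cK^L(x_i,x).
\]

\subsection{Technical Assumptions}

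We let $d\to\infty$ with $L,\lambda,\sigma_z,\phi,g$ and the degrees $k_j$ fixed.
\begin{enumerate}
\item[(A.1)] $n/(d^m/m!)\to\delta\in(0,\infty)$ for an integer $m\ge1$.
\item[(A.2)] $n^{3/2+\varepsilon_0}\le p\le n^{1/\varepsilon_0}$ for some $\varepsilon_0\in(0,1/2)$.
\item[(A.3)] $\phi$ and each of its derivatives are bounded, $\E\phi(G)^2=1$, and $\phi_k\ne0$ for all $k$.
\item[(A.4)] $g$ is Lipschitz.
\end{enumerate}

\begin{rem}
Assumption (A.3) holds for $\phi=\sin+\cos$, which has $\kappa(t)=e^{t-1}$. After normalization, it also holds for $\tanh(\cdot+c)$ for all but countably many $c$, because each Hermite coefficient is a nonzero analytic function of $c$. It implies that all Taylor coefficients of $\kappa^{\circ\ell}$ are positive for $\ell\ge1$.
\end{rem}

\subsection{Main Results and Insights}

We first recall the result of Hu and Lu. Let $R_\star$ be the positive solution of the first equation below, and define $\theta$ by the second:
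\[
\frac1{R_\star}=\lambda+\sum_{k>m}\mu_k+\frac{\mu_m}{1+\delta\mu_mR_\star},\qquad \theta=\frac{(1+\delta\mu_mR_\star)^2}{\delta\mu_m^2R_\star^2}.
\]
For a summable nonnegative sequence $\gamma=(\gamma_k)$, set
\begin{equation}\label{eq:HL}
\mathsf E(\gamma)=\frac1{\theta-1}\Big[\frac{\theta\gamma_m}{(1+\delta\mu_mR_\star)^2}+\theta\sum_{k>m}\gamma_k+\sigma_z^2\Big].
\end{equation}
Take a single-index teacher with a unit direction, whose link has polynomial growth and squared Hermite coefficients $\gamma_k$. Under (A.1) and (A.3), \cite[Theorem 1]{hulu} states that the test error of KRR converges in probability to $\mathsf E(\gamma)$.

\begin{thm}\label{thm:main}
Assume (A.1)--(A.4) and $L\ge2$. Suppose that $I\subseteq\{1,\dots,J\}$ satisfies
\begin{equation}\label{eq:sep}
\frac{n^2}{p}\gg d^{k_j}\quad(j\in I),\qquad\qquad \frac{n^2}{p}\ll\frac{d^{k_j}}{\log d}\quad(j\notin I).
\end{equation}
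Let $g_I$ be obtained from $g$ by Gaussian averaging over the coordinates outside $I$. Put $h=g_I((P_j)_{j\in I})$, so that $h(x)=\E[f_*(x)\mid\xi_j,\,j\in I]$, and write $h(X)=(h(x_i))_{i\le n}$.

\smallskip\noindent\textup{\textbf{1. Predictor:}}
\begin{equation}\label{eq:pred}
\big\|\hat f-h-\KRR[y-h(X)]\big\|_{L^2(\tau)}\pconv0 .
\end{equation}
\textup{\textbf{2. Test error:}} $\Etest\pconv\mathsf E(\gamma^I)$, where
\[
\gamma^I_k=\sum\Big\{g_\iota^2:\ \sum_j\iota_jk_j=k,\ \text{and }\iota_j>0\text{ for some }j\notin I\Big\}.
\]
Both statements also hold for $L=1$ if $k_j=1$ for every $j\in I$. When $I=\emptyset$, we have $\|\hat f-\KRR[y]\|_{L^2(\tau)}\pconv0$.
\end{thm}

The second hidden layer cannot be removed.

\begin{thm}\label{thm:shallow}
Assume (A.1)--(A.4) and $L=1$. Let the teacher have one hidden polynomial, of degree $k$ with $2\le k<m/2$, and let $g$ have a bounded second derivative. If $n^2/p\ll d^{2k-1}/\log^2d$, then $\|\hat f-\KRR[y]\|_{L^2(\tau)}\pconv0$ and $\Etest\pconv\mathsf E(\gamma^\emptyset)$.
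\end{thm}

\textbf{A second staircase.} The limiting error $\mathsf E(\gamma^I)$ is nonincreasing in $I$, and $I$ grows as the network becomes narrower. For example, take $n\asymp d^7$, $p\asymp d^{c}$ with $c>10.5$, and $f_*=g_1(P_1)+g_2(P_2)+g_3(P_3)$. Suppose that $k_j=j$ and that no $g_j$ is a polynomial. For $c>13$ the network is KRR. Its error then drops strictly at $c=13$, $c=12$ and $c=11$, as the three hidden polynomials are discovered in turn.

\textbf{The role of depth.} In the setting of Theorem~\ref{thm:shallow}, choose $d^k\ll n^2/p\ll d^{2k-1}/\log^2d$. This is compatible with (A.2). Two hidden layers then remove the whole contribution of the teacher to \eqref{eq:HL}, while one hidden layer removes none of it. Further layers change the kernel and leave the exponent of the threshold unchanged.

\textbf{The noise is still fitted by the kernel.} When all hidden polynomials are discovered, $\hat f$ is asymptotically $f_*+\KRR[z]$ and $\Etest\pconv\sigma_z^2/(\theta-1)$. Thus the variance term of \cite{hulu}, including its double-descent peaks, survives feature learning.

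\subsection{Adapted Perturbations}

The location of the thresholds has a simple explanation. Aligning one neuron of a deep layer with a polynomial of degree $k$ costs about $d^k$ in log-probability. If $r$ neurons are aligned, reading them out costs about $p/r$. The optimal total is $\sqrt{pd^k}$, and the likelihood can repay order $n$.

To exclude cheaper mechanisms, we write a posterior sample of the hidden weights as a prior sample plus a perturbation of norm $O(\sqrt n)$. The perturbation can be chosen so that no layer anticipates the Gaussian weights of later layers.

\begin{defn}
An \emph{adapted perturbation with budget $B$} consists of a probability space with a filtration $(\cF_\ell)_{\ell=0}^L$ and $\cF_\ell$-measurable matrices $W^\ell,\Delta^\ell$, $1\le\ell\le L$, of the sizes in \eqref{eq:net}. We require that $W^\ell$ be standard Gaussian and independent of $\cF_{\ell-1}$, and that $\sum_\ell\|\Delta^\ell\|_F^2\le Bn$ almost surely.
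\end{defn}

We write $\E_*$ for expectation on this space, $s^\ell$ for the features at the weights $W$, and $\tilde s^\ell$ for those at $W+\Delta$. Adaptedness permits a Gaussian integration by parts in the next layer, which separates the contributions of different neurons. The following bound results. A random vector $\beta$ is called \emph{$\sigma$-subgaussian} if $\E e^{t\cdot\beta}\le e^{\sigma^2|t|^2/2}$ for all $t$.

\begin{prop}\label{prop:key}
Assume (A.2) and (A.3), and fix $B$. Every adapted perturbation has a decomposition $\tilde s^L(x)-s^L(x)=V(x)+\rho(x)$ such that, uniformly in $x$ and in the perturbation,
\begin{equation}\label{eq:key1}
\E_*|V(x)|^2\lesssim\frac np,\qquad \E_*|\rho(x)|^2\lesssim\frac{n^2\log n}{p^2}.
\end{equation}
Moreover, for any fixed $x_1,\dots,x_n$ on the sphere and any $\sigma$-subgaussian $\beta\in\R^n$,
\begin{equation}\label{eq:key2}
\E_\beta\ \sup\ \E_*\Big|\sum_i\beta_iV(x_i)\Big|^2\lesssim\frac{\sigma^2n^2\log n}{p},
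\end{equation}
where the supremum is over all adapted perturbations with budget $B$.
\end{prop}

The supremum is inside the expectation, so the perturbation may depend on the labels. An undiscovered polynomial of degree $k$ contributes $n/d^k$ to $\sigma^2$. The right-hand side of \eqref{eq:key2} is then $o(n)$ under the second condition in \eqref{eq:sep}.

\subsection{Limitations of the Current Work}

We do not determine the error inside the windows $d^k/\log d\lesssim n^2/p\lesssim d^k$. Our expansion needs $p\ge n^{3/2+\varepsilon_0}$, so it reaches only the thresholds of degree $k<m/2$. Activations such as ReLU are excluded by (A.3). The hidden polynomials are random. Some such condition is necessary, since a special polynomial of high degree can be a function of one linear feature. Finally, the results concern the exact posterior and make no claim about the time needed to sample it.

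\section{Proof of Main Results}

\subsection{Notations}

We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_q$ for the norm of $L^q(\tau)$. Constants in $\lesssim$ may depend on the fixed parameters and on $B$. The symbols $O_P,o_P$ refer to the randomness of $(X,\xi,z)$. Since $\E|y|^2\lesssim n$, it suffices to prove each statement on the event $|y|^2\le B_0n$, for an arbitrary fixed $B_0$.

For hidden weights $W$, let $S$ be the matrix with rows $s^L(x_i)$, and put $K_W=SS^\T$. Integrating the likelihood over $a$ gives $Z_W=D_We^{-\mathcal Q_W/2}$, where
\begin{equation}\label{eq:Q}
D_W=\det(I_n+K_W/\lambda)^{-1/2},\qquad \mathcal Q_W=y^\T(K_W+\lambda I_n)^{-1}y=\min_a\Big\{\frac{|y-Sa|^2}{\lambda}+|a|^2\Big\}.
\end{equation}
The evidence $Z$ is the prior mean of $Z_W$, and the posterior of $W$ has density $Z_W/Z$ with respect to the prior. We set
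\[
D=\det(I_n+K/\lambda)^{-1/2},\qquad y^\circ=y-h(X),\qquad \alpha=Ry^\circ .
\]
Both $|\alpha|^2$ and $\alpha^\T K\alpha$ are $O_P(n)$. By the Hoffman--Wielandt inequality for eigenvalues and for singular values,
\begin{equation}\label{eq:det}
|\log D_W-\log D|\lesssim\sqrt n\,|K_W-K|,\qquad |\log D_{W+\Delta}-\log D_W|\lesssim\sqrt n\,|\tilde S-S|,
\end{equation}
where $\tilde S$ is the feature matrix at $W+\Delta$. The auxiliary Lemmas~\ref{lem:harm}--\ref{lem:krr} are proved in the appendices.

\subsection{The Posterior as an Adapted Perturbation}

\begin{lem}\label{lem:follmer}
If $|y|^2\le B_0n$, there is an adapted perturbation, with a budget independent of $d$ and of the data, such that the law of $W+\Delta$ is within $e^{-n}$ of the posterior in total variation.
\end{lem}

\begin{proof}
We use F\"ollmer's drift (see \cite{lehec}), run through the layers in order. We have $0<Z_W\le1$, and Jensen's inequality gives $Z\ge e^{-C_0n}$.

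Realize the weights of layer $\ell$ as the increment over $[\ell-1,\ell]$ of a matrix-valued Brownian motion $\mathsf B$. The positive martingale with terminal value $Z_W/Z$ has the form $M_t=\exp(\int_0^tv\cdot d\mathsf B-\frac12\int_0^t|v|^2)$. Under the measure $\mathbb P_*$ with density $M_L$, the increments of $\mathsf B$ have the posterior law. By Girsanov's theorem, $\mathsf B'=\mathsf B-\int v\,dt$ is a Brownian motion under $\mathbb P_*$.

Put $\Lambda=\int_0^L|v|^2$, so that $\log M_L=\int v\cdot d\mathsf B'+\Lambda/2$. The exponential supermartingale inequality gives
\[
1\ge\E_*\exp\Big(-\frac12\int v\cdot d\mathsf B'-\frac\Lambda8\Big)=\E_*\big[M_L^{-1/2}e^{\Lambda/8}\big]\ge e^{-C_0n/2}\,\E_*e^{\Lambda/8}.
\]
Hence $\mathbb P_*(\Lambda>Bn)\le e^{-n}$ for $B=4C_0+8$. Let $W^\ell$ be the increments of $\mathsf B'$. Let $\Delta^\ell$ be the increments of $\int v\,dt$, stopped when $\int|v|^2$ reaches $Bn$. The budget holds by Cauchy--Schwarz, and $W+\Delta$ equals the posterior sample on $\{\Lambda\le Bn\}$.
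\end{proof}

All quantities that we average over the posterior of $W$ are bounded by a power of $n$. We may therefore replace these averages by $\E_*$, at an additive cost $o(1)$.

\subsection{Proof of Proposition~\ref{prop:key}}

Let $\eta=\sqrt{n/p}$. Let $\Phi_\ell$ be the map formed by layers $\ell+1,\dots,L$ with the unperturbed weights, so that $\Phi_L$ is the identity and $\Phi_\ell$ is independent of $\cF_\ell$. Define
\[
\chi^\ell(x)=\frac{\phi\big((W^\ell+\Delta^\ell)s^{\ell-1}(x)\big)-\phi\big(W^\ell s^{\ell-1}(x)\big)}{\sqrt p},\qquad V(x)=\sum_{\ell=1}^L\nabla\Phi_\ell(s^\ell(x))\,\chi^\ell(x).
\]
All feature vectors have bounded norm, so $|\chi^\ell|\lesssim\eta$. We write $w_\nu,\Delta_\nu$ for the rows of the weights and of the perturbation in the layer under discussion.

\subsubsection{Part I: Expansion}

For fixed vectors $s,u,v$ and each $q\ge2$,
\begin{equation}\label{eq:smooth}
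\big(\E|\nabla\Phi_\ell(s)u|^q\big)^{1/q}\le C_q|u|,\qquad \big(\E|\nabla^2\Phi_\ell(s)[u,v]|^q\big)^{1/q}\le C_q|u||v| .
\end{equation}
For one layer, the two squared norms are at most $\frac Cp\sum_\nu(w_\nu\cdot u)^2$ and $\frac Cp\sum_\nu(w_\nu\cdot u)^2(w_\nu\cdot v)^2$, so Jensen's inequality gives \eqref{eq:smooth}. The general case follows from the chain rule, the independence of the layers and H\"older's inequality. Conditioning on $\cF_\ell$ proves the first bound in \eqref{eq:key1}.

Fix $x$ and put $\bar s^\ell=p^{-1/2}\phi(W^\ell\tilde s^{\ell-1})$. Then $|\tilde s^\ell-\bar s^\ell|\lesssim\eta$ and $\Phi_\ell(\bar s^\ell)=\Phi_{\ell-1}(\tilde s^{\ell-1})$. Therefore
\[
\tilde s^L-s^L=\sum_{\ell=1}^L\big[\Phi_\ell(\tilde s^\ell)-\Phi_\ell(\bar s^\ell)\big].
\]
Apply this identity and \eqref{eq:smooth} to the network truncated at any depth. It shows that $\tilde s^\ell-s^\ell$, and hence $\bar s^\ell-s^\ell$, is $O(\eta)$ in every $L^q(\mathbb P_*)$. By Taylor expansion around $s^\ell$, the $\ell$th summand equals $\nabla\Phi_\ell(s^\ell)(\tilde s^\ell-\bar s^\ell)$ up to $O(\eta^2)$ in $L^2(\mathbb P_*)$.

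Next let $e=\tilde s^{\ell-1}-s^{\ell-1}$. Coordinate $\nu$ of $\tilde s^\ell-\bar s^\ell-\chi^\ell$ has absolute value at most
\[
Cp^{-1/2}\big(|\Delta_\nu\cdot e|+|\Delta_\nu\cdot s^{\ell-1}|\,|w_\nu\cdot e|\big).
\]
The norm of this vector is thus at most $C\eta(|e|+\max_\nu|w_\nu\cdot e|)$. Since $W^\ell$ is independent of $e$, this is $O(\eta^2\sqrt{\log p})$ in $L^2(\mathbb P_*)$. Another use of \eqref{eq:smooth} proves the second bound in \eqref{eq:key1}.

\subsubsection{Part II: Separating the Neurons}

Fix $\ell$ and $\beta$. Abbreviate $s_i=s^\ell(x_i)$, $\chi_i=\chi^\ell(x_i)$ and $A=\sum_i\beta_i\nabla\Phi_\ell(s_i)\chi_i$. We claim that
\begin{equation}\label{eq:decouple}
\E_*|A|^2\le2\,\E_*\sum_{\nu=1}^p\Big|\sum_i\beta_i\chi_{i\nu}\psi_{i\nu}\Big|^2,
\end{equation}
where the Euclidean vectors $\psi_{i\nu}$ depend only on $x_i$ and the unperturbed weights, and satisfy
\[
|\psi_{i\nu}|\le\Gamma:=C\Big(1+\sum_{2\le\ell'\le L}\|W^{\ell'}\|_\op/\sqrt p\Big)^C.
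\]
Note that $\E\Gamma^2\lesssim1$. For $\ell=L$, take $\psi_{i\nu}=1$.

For $\ell<L$, write $\mathsf W=W^{\ell+1}$ and $\Phi_\ell(s)=\Psi(\mathsf Ws)$, where $\Psi$ involves only the later weights. Then
\[
A=\sum_{\omega,\nu}\mathsf W_{\omega\nu}U_{\omega\nu}(\mathsf W),\qquad U_{\omega\nu}(\mathsf W)=\sum_i\beta_i\chi_{i\nu}\,\partial_\omega\Psi(\mathsf Ws_i)\in\R^p .
\]
Condition on $\cF_\ell$ and on the later weights. By adaptedness, $\chi_i$ and $s_i$ are then fixed and $\mathsf W$ is standard Gaussian. For a smooth vector field $U$ of a standard Gaussian vector $\mathsf W$, integration by parts gives
\[
\E(\mathsf W\cdot U-\operatorname{div}U)^2=\E|U|^2+\E\operatorname{Tr}\big[(\nabla U)^2\big]\le\E|U|^2+\E|\nabla U|^2 .
\]
Applying this to each output coordinate, we get $\E_*|A|^2\le2\E_*(|U|^2+|\nabla U|^2+|\operatorname{div}U|^2)$. With $\mathcal L$ denoting the Laplacian,
\[
\frac{\partial U_{\omega\nu}}{\partial\mathsf W_{\omega'\nu'}}=\sum_i\beta_i\chi_{i\nu}\,\partial_\omega\partial_{\omega'}\Psi(\mathsf Ws_i)\,s_{i\nu'},\qquad \operatorname{div}U=\sum_\nu\sum_i\beta_i\chi_{i\nu}s_{i\nu}\,\mathcal L\Psi(\mathsf Ws_i).
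\]
Use Cauchy--Schwarz on the sum over $\nu$ in the divergence. This yields \eqref{eq:decouple} with
\[
\psi_{i\nu}=\big(\nabla\Psi(\mathsf Ws_i),\ \nabla^2\Psi(\mathsf Ws_i)\otimes s_i,\ \sqrt p\,s_{i\nu}\,\mathcal L\Psi(\mathsf Ws_i)\big).
\]

Since $\sqrt p\,|s_{i\nu}|\le\sup|\phi|$, it remains to check that
\begin{equation}\label{eq:Psi}
\|\nabla\Psi\|_\op\le\Gamma/\sqrt p,\qquad|\nabla^2\Psi|\le\Gamma,\qquad|\mathcal L\Psi|\le\Gamma .
\end{equation}
We argue by induction over the layers, enlarging the constants in $\Gamma$ at each step. The preactivation $\zeta$ of a layer is either the identity map or a weight matrix times a map satisfying \eqref{eq:Psi}. Hence $\|\nabla\zeta\|_\op\le\Gamma$ and $|\nabla^2\zeta|,|\mathcal L\zeta|\le\Gamma\sqrt p$. The first bound for $p^{-1/2}\phi(\zeta)$ is immediate. The other two follow from $|\nabla\zeta_\omega|\le\Gamma$ and
\[
\nabla^2[\phi(\zeta_\omega)]=\phi''(\zeta_\omega)\nabla\zeta_\omega\nabla\zeta_\omega^\T+\phi'(\zeta_\omega)\nabla^2\zeta_\omega .
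\]

\subsubsection{Part III: A Uniform Bound for One Neuron}

Fix the unperturbed weights and write $s_i'=s^{\ell-1}(x_i)$. For $t>0$, define
\[
M_\nu(t)=\sup_{|v|\le t,\ |u|\le1}\ \frac1t\sum_i\beta_i\big[\phi((w_\nu+v)\cdot s_i')-\phi(w_\nu\cdot s_i')\big](u\cdot\psi_{i\nu}).
\]
As a process in $(v,u)$ driven by $\beta$, the sum vanishes at $v=0$. Its increments are subgaussian for the metric
\[
C\sigma\Big(\sum_i\Gamma^2t^{-2}\big((v-v')\cdot s_i'\big)^2+\sum_i\big((u-u')\cdot\psi_{i\nu}\big)^2\Big)^{1/2}.
\]
This is the canonical metric of the Gaussian process $C\sigma\sum_i(G_i\Gamma\,v\cdot s_i'/t+G_i'\,u\cdot\psi_{i\nu})$, with $G_i,G_i'$ independent standard Gaussians. That process is linear in $(v,u)$, so its expected supremum and the diameter of the index set are $O(\sigma\Gamma\sqrt n)$. Generic chaining and the majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{vershynin} give, for $c\ge0$,
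\[
\mathbb P_\beta\big(M_\nu(t)>C\sigma\Gamma\sqrt n\,(1+c)\big)\le2e^{-c^2}.
\]
Let $M$ be the maximum of $M_\nu(t)$ over $\nu\le p$ and over the radii $t=2^kp^{-1/2}\le2\sqrt{Bn}$, $k\ge0$. A union bound gives $\E_\beta M^2\lesssim\sigma^2\Gamma^2n\log n$.

Given any perturbation, let $t_\nu$ be the smallest of these radii with $t_\nu\ge|\Delta_\nu|$. Then $\sum_\nu t_\nu^2\le4Bn+1$, so the sum in \eqref{eq:decouple} is at most $M^2(4Bn+1)/p$. The variable $M$ depends only on $\beta$ and $W$, and the law of $W$ is always the prior. Hence $\sup\E_*|A|^2\lesssim(n/p)\,\E_WM^2$. Averaging over $\beta$ and summing over $\ell$ proves \eqref{eq:key2}. \qed

\subsection{Lower Bound for the Evidence}

The next result says that fitting $h$ costs only $o(n)$.

\begin{prop}\label{prop:evidence}
Assume (A.1)--(A.4). Suppose that $n^2/p\gg d^{k_j}$ for $j\in I$, and that $L\ge2$ or $k_j=1$ for all $j\in I$. Then
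\begin{equation}\label{eq:evidence}
\log Z\ge\log D-\tfrac12\,\alpha\cdot y^\circ-o_P(n).
\end{equation}
\end{prop}

\begin{proof}
For any law $\mathbb Q$ of the hidden weights, the Gibbs inequality gives
\[
\log Z\ge\E_{\mathbb Q}\log Z_W-\mathrm{KL}(\mathbb Q\,\|\,\text{prior}).
\]
We always have $\mathcal Q_W\le|y|^2/\lambda$. An upper bound on $\mathcal Q_W/n$ that holds with $\mathbb Q$-probability tending to one therefore also holds in expectation, up to $o(1)$.

If $I=\emptyset$, let $\mathbb Q$ be the prior. Lemma~\ref{lem:prior} and \eqref{eq:det} give $\E_{\mathbb Q}\log Z_W\ge\log D-\frac12y^\T Ry-o(n)$. Here $h$ is constant, and $K\succeq\mu_0\mathbf 1\mathbf 1^\T$ implies $\mathbf 1^\T R\mathbf 1\le1/\mu_0$. So $y^\T Ry=\alpha\cdot y^\circ+o_P(n)$, as required.

Now let $I\ne\emptyset$ and $k_*=\max_{j\in I}k_j$. Then $d^{k_*}\ll n^2/p\le\sqrt n$. We work on the event that $\|P_j\|_2\le2$ for all $j$, whose probability tends to one.

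\emph{Approximating the link.} Put $\bar\phi(t)=\E\phi(t+G)$. The functions $t\mapsto\bar\phi(b\cdot t)$, $b\in\R^I$, span a dense subspace of Gaussian $L^2(\R^I)$. Indeed, $\bar\phi^{(k)}(0)=\sqrt{k!}\,\phi_k\ne0$, so differentiating at $b=0$ shows that a function orthogonal to all of them is orthogonal to all polynomials. Given $\varepsilon\in(0,1)$, choose a finite sum $\sum_lc_l\bar\phi(b_l\cdot t)$ within $\varepsilon$ of $g_I$. Its composition $h_\varepsilon$ with $(P_j)_{j\in I}$ satisfies $\E|h(X)-h_\varepsilon(X)|^2\le\varepsilon^2n$.

\emph{Representing the hidden polynomials.} Let $\varpi_j$ be the eigenvalue of $\cK^{L-1}$ on the harmonics of degree $k_j$. Our hypothesis on $L$ gives $\varpi_j\asymp d^{-k_j}$. Set
\[
v_j=\varpi_j^{-1}\int P_j(x)s^{L-1}(x)\,\tau(dx).
\]
Under the prior, Lemma~\ref{lem:prior}(a) gives
\[
\sup_x\E_W\big(v_j\cdot s^{L-1}(x)-P_j(x)\big)^2\lesssim\frac{d^{2k_*}}p\to0,\qquad \E_W|v_j|^2\lesssim d^{k_*}+\frac{d^{2k_*}}p\lesssim d^{k_*}.
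\]

\emph{Specializing the neurons.} Let $r=\lceil(p/d^{k_*})^{1/2}\rceil$, which tends to infinity. For each $l$, reserve a separate group of $r$ neurons in layer $L$. Define $\mathbb Q$ by sampling from the prior and then adding $\sum_jb_{lj}v_j$ to each row of $W^L$ in group $l$. For fixed $\varepsilon$,
\[
\mathrm{KL}(\mathbb Q\,\|\,\text{prior})\lesssim rd^{k_*}\lesssim\sqrt{pd^{k_*}}=o(n).
\]
The shift changes each entry of $K_W$ by $O(r/p)=O(p^{-1/2})$. Hence $\E_{\mathbb Q}|\log D_W-\log D|=o(n)$ by \eqref{eq:det} and Lemma~\ref{lem:prior}(a).

In the minimization \eqref{eq:Q}, give each neuron of group $l$ the readout $c_l\sqrt p/r$. These coordinates add $O(p/r)=o(n)$ to $|a|^2$. Given the lower layers, their total output at $x$ has variance $O(1/r)$ and mean
\[
\sum_lc_l\,\E_G\,\phi\Big(|s^{L-1}(x)|\,G+\sum_jb_{lj}\,v_j\cdot s^{L-1}(x)\Big).
\]
So this output differs from $h_\varepsilon(x)$ by $o(1)$ in $L^2(\mathbb Q)$, uniformly in $x$. Minimize over the remaining readouts and use Lemma~\ref{lem:prior}(b). We obtain
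\[
\E_{\mathbb Q}\mathcal Q_W\le(y-h_\varepsilon(X))^\T R\,(y-h_\varepsilon(X))+o(n).
\]
The quadratic form differs from $\alpha\cdot y^\circ$ by a quantity of mean absolute value $O(\varepsilon n)$, with a constant independent of $\varepsilon$. Let $d\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{From the Evidence to the Predictor}

\begin{prop}\label{prop:reduction}
Assume (A.1)--(A.4), and let $I$ be any index set. Suppose that \eqref{eq:evidence} holds, that $\alpha\cdot h(X)=o_P(n)$, and that for every fixed budget
\begin{equation}\label{eq:hyp}
\sup\ \E_*|(\tilde S-S)^\T\alpha|^2=o_P(n),
\end{equation}
with the supremum over adapted perturbations. Then \eqref{eq:pred} holds.
\end{prop}

\begin{proof}
Take the perturbation of Lemma~\ref{lem:follmer}. Put $\tilde\alpha=(\tilde S\tilde S^\T+\lambda I_n)^{-1}y$ and $\tilde a=\tilde S^\T\tilde\alpha$. The vector $\tilde a$ is the posterior mean of $a$ given the hidden weights, and $|\tilde a|^2\le|y|^2/(4\lambda)$. Completing the square gives
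\begin{equation}\label{eq:square}
\mathcal Q_{W+\Delta}=2\alpha\cdot y-|\tilde S^\T\alpha|^2-\lambda|\alpha|^2+\mathcal G,\qquad \mathcal G=|\tilde a-\tilde S^\T\alpha|^2+\lambda|\tilde\alpha-\alpha|^2 .
\end{equation}

By Lemma~\ref{lem:prior}(a), $\E_*|S^\T\alpha|^2=\alpha^\T K\alpha+O_P(n^2/p)$. With \eqref{eq:hyp}, this gives $\E_*|\tilde S^\T\alpha|^2=\alpha^\T K\alpha+o_P(n)$. Since $(K+\lambda I_n)\alpha=y^\circ$ and $\alpha\cdot h(X)=o_P(n)$, we get
\[
\E_*\mathcal Q_{W+\Delta}=\alpha\cdot y^\circ+\E_*\mathcal G+o_P(n).
\]
By \eqref{eq:det}, \eqref{eq:key1} and Lemma~\ref{lem:prior}(a), we also have $\E_*\log D_{W+\Delta}=\log D+o(n)$. The relative entropy of the posterior to the prior is nonnegative, that is, $\E_*\log Z_{W+\Delta}\ge\log Z-o(1)$. Comparing with \eqref{eq:evidence} yields
\begin{equation}\label{eq:gap}
\E_*\mathcal G=o_P(n).
\end{equation}
As $\tilde S\tilde a=y-\lambda\tilde\alpha$, it follows that $\hat f(X)$ is within $o_P(\sqrt n)$ of $y-\lambda\alpha=h(X)+K\alpha$. This is \eqref{eq:pred} on the training inputs.

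To pass to new inputs, expand $\hat f(x)=\E_*[\tilde a\cdot\tilde s^L(x)]+o(1)$ as
\[
\E_*[(S^\T\alpha)\cdot s^L(x)]+\underbrace{\E_*[(\tilde a-S^\T\alpha)\cdot s^L(x)]}_{e_1(x)}+\underbrace{\E_*[\tilde a\cdot V(x)]}_{e_2(x)}+\E_*[\tilde a\cdot\rho(x)]+o(1).
\]
Uniformly in $x$, the first term is $\KRR[y^\circ](x)+O_P(n/p)$ by Lemma~\ref{lem:prior}(a). The fourth is $O(n^{3/2}\sqrt{\log n}/p)=o(1)$ by \eqref{eq:key1} and (A.2). Hence $e=e_1+e_2-h$ satisfies $|e(X)|=o_P(\sqrt n)$, and it remains to prove $\|e\|_2=o_P(1)$.

The kernel $\E_W[s^L(x)\cdot s^L(x')]$ is rotation invariant and bounded. In its reproducing kernel Hilbert space, $e_1$ has norm at most $(\E_*|\tilde a-S^\T\alpha|^2)^{1/2}$. This is $o_P(\sqrt n)$ by \eqref{eq:hyp} and \eqref{eq:gap}.

Let $\cC$ be the class of all functions $x\mapsto\E_*[a'\cdot V(x)]$, over all adapted perturbations with budget $B$ and all random vectors $a'$ with $|a'|^2\le B_0n/(4\lambda)$. This class is deterministic and contains $e_2$. By Cauchy--Schwarz and Proposition~\ref{prop:key} with $\sigma=1$,
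\begin{equation}\label{eq:class}
\sup_{e'\in\cC}\|e'\|_\infty\lesssim\mathfrak b,\qquad \E_\beta\sup_{e'\in\cC}|\beta\cdot e'(X)|\lesssim\mathfrak b\sqrt{n\log n},\qquad \mathfrak b:=1+\frac n{\sqrt p},
\end{equation}
for every $X$, where $\beta$ is a Rademacher or standard Gaussian vector. Lemma~\ref{lem:transfer} now gives $\|e\|_2=o_P(1)$.
\end{proof}

\subsection{Finish the Proof}

We prove Theorem~\ref{thm:main} by checking the hypotheses of Proposition~\ref{prop:reduction}. The bound \eqref{eq:evidence} is Proposition~\ref{prop:evidence}.

Let $U_k$ be the matrix with rows $u_k(x_i)$. By Lemma~\ref{lem:harm}(a), $\|U_k\|_\op^2\lesssim1+n/d^k$ with probability tending to one. Condition on such an $X$ and on $(\xi_j)_{j\in I}$. By the definition of $h$, the vector $\alpha=R(f_*(X)-h(X)+z)$ is then centered. By (A.4) it is a Lipschitz function of the remaining Gaussian variables. Gaussian concentration shows that it is $\sigma$-subgaussian with
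\[
\sigma^2\lesssim1+\sum_{j\notin I}\frac n{d^{k_j}}=o(n).
\]
As $h(X)$ is fixed by the conditioning, $\alpha\cdot h(X)=O_P(\sigma\sqrt n)=o_P(n)$. Proposition~\ref{prop:key} and $\sum_i|\alpha_i|=O_P(n)$ give
\[
\frac1n\sup\ \E_*|(\tilde S-S)^\T\alpha|^2=O_P\Big(\frac{\sigma^2n\log n}p+\frac{n^3\log n}{p^2}\Big).
\]
The right-hand side vanishes by \eqref{eq:sep} and (A.2). This proves \eqref{eq:pred}.

It follows that $\sqrt{\Etest}=\|f^\circ-\KRR[f^\circ(X)+z]\|_2+o_P(1)$, where $f^\circ=f_*-h$. Lemma~\ref{lem:krr} gives the limit of the test error. It also shows that KRR reproduces constants asymptotically, which proves the claim for $I=\emptyset$. Theorem~\ref{thm:shallow} is proved in Appendix~\ref{app:shallow}. \qed

\appendix

\section{Spherical Harmonics and Spectral Norm Bounds}

We use the following standard facts \cite{daixu}. The dimensions $N_k$ are nondecreasing in $k$, and $N_k\sim d^k/k!$ for fixed $k$. We have $u_k(x)\cdot u_k(x')=Q_k(x\cdot x'/d)$, where $Q_k$ is a polynomial of degree $k$ whose coefficients tend to those of $t^k$.

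By an \emph{invariant kernel} we mean a deterministic, continuous, positive semidefinite, rotation-invariant kernel whose diagonal is bounded uniformly in $d$. It has an expansion $\sum_ka_kQ_k$ with $a_k\ge0$ and $\sum_ka_k\lesssim1$. Its eigenvalue on degree $k$ is $a_k/N_k$. For $\cK^\ell$, the coefficient $a_k$ tends to the $k$th Taylor coefficient of $\kappa^{\circ\ell}$ \cite[Lemma 1]{hulu}. By hypercontractivity \cite{beckner}, any two norms $\|\cdot\|_q$ with $1\le q<\infty$ are equivalent on polynomials of bounded degree, uniformly in $d$.

\begin{lem}\label{lem:harm}
Assume (A.1).
\begin{enumerate}
\item[(a)] Fix $k$. With probability tending to one, every polynomial $\pi$ of degree at most $k$ satisfies $|\pi(X)|^2\lesssim(n+d^k)\|\pi\|_2^2$. If $k<m$, then also $|\pi(X)|^2\ge\frac n2\|\pi\|_2^2$.
\item[(b)] For an invariant kernel, the $n\times n$ matrix of $\sum_{k\ge m}a_kQ_k$ has operator norm $O_P(1)$. Every $e$ in its reproducing kernel Hilbert space $\mathcal H$ splits as $e=\pi+e'$, with $\deg\pi<m$ and
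\[
\sqrt n\,\|e'\|_2+|e'(X)|\le O_P(1)\,\|e\|_{\mathcal H},
\]
where the factor $O_P(1)$ does not depend on $e$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the main theorem of \cite{tikhomirov} in the following form. Take $n\ge2N$ independent copies of a centered isotropic vector in $\R^N$ with squared norm $N$ and with uniformly bounded sixth moments of its one-dimensional marginals. Then, with probability at least $1-1/N$, the sample covariance is within $C\sqrt{N/n}$ of the identity in operator norm.

For $k\ge1$, apply this to the vector of all harmonics of degree at most $k$, multiplied by an independent random sign. If $n<2N$, add samples for the upper bound. This proves (a).

In (b), the degrees $m\le k<2m$ are covered by (a). The matrix of the remaining degrees has bounded diagonal. Each of its off-diagonal entries has second moment $\sum_{k\ge2m}a_k^2/N_k\lesssim n^{-2}$, so its norm is $O_P(1)$. Finally, let $e'$ be the projection of $e$ onto degrees at least $m$. The matrix bound controls $|e'(X)|$, and $\|e'\|_2^2\lesssim\|e\|_{\mathcal H}^2/N_m$.
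\end{proof}

\section{The Kernel of a Prior Sample}

\begin{lem}\label{lem:prior}
Assume (A.2) and (A.3), and let $W$ have the prior law.
\begin{enumerate}
\item[(a)] Uniformly in $x,x'$, the variable $s^\ell(x)\cdot s^\ell(x')-\cK^\ell(x,x')$ has mean $O(1/p)$ and second moment $O(1/p)$.
\item[(b)] Let $S'$ be $S$ with a fixed set of $O(\sqrt p)$ columns removed. Uniformly in $X$, with probability tending to one, $S'S'^\T\succeq(1-o(1))K-o(1)I_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T(C)=\E[\phi(\zeta)\phi(\zeta)^\T]$ for $\zeta\sim\mathcal N(0,C)$. Given the Gram matrix $C$ of one layer, the Gram matrix of the next is an average of $p$ independent matrices with bounded entries and mean $T(C)$.

(a) Consider two inputs. By Gaussian interpolation, $T$ has bounded first and second derivatives on the cone of $2\times2$ positive semidefinite matrices. The second-moment bound follows by induction from the first derivative bound. The bound on the mean then follows by induction from a second-order Taylor expansion.

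(b) Write $A\trianglerighteq A'$ if, for some $c>0$ and $\epsilon=n^{-c}$, we have $A\succeq(1-\epsilon)A'-\epsilon I_n$ with probability tending to one. This relation is transitive on positive semidefinite matrices. It holds in both directions between the Gram matrices of two families of vectors whose squared distances sum to at most $\epsilon^2$.

Let $C$ be the Gram matrix of layer $\ell-1$ on $X$, and let $K'$ be the matrix of $\cK^{\ell-1}$. Suppose that $C\trianglerighteq K'$, which is trivial for $\ell=1$. Let $\hat C$ be the Gram matrix of the same feature vectors rescaled to unit length. By (a), rescaling moves them by a total squared distance of mean $O(n/p)$. The map $s\mapsto\phi(w\cdot s)$ is Lipschitz into $L^2$ of a standard Gaussian vector $w$. Hence $\hat C\trianglerighteq K'$ and $T(C)\trianglerighteq\kappa(\hat C)$, with $\kappa$ applied entrywise.

Apply the Schur product theorem to $(\hat C+\epsilon I_n)/(1+\epsilon)\succeq(1-2\epsilon)K'$. Since $\hat C$ has unit diagonal, the entrywise powers satisfy
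\[
\hat C^{\circ k}\succeq(1-2k\epsilon)K'^{\circ k}-k\epsilon I_n .
\]
Multiply by $\phi_k^2$ and sum over $k\le\epsilon^{-1/2}$. The omitted part of $\kappa(\hat C)$ is positive semidefinite. The omitted part of $\kappa(K')$ has norm at most $n\sum_{k>\epsilon^{-1/2}}\phi_k^2$, which is smaller than any power of $1/n$ by the smoothness of $\phi$. Thus $T(C)\trianglerighteq\kappa(K')$.

Finally, apply the matrix Chernoff inequality \cite{tropp} to the summands $\phi(\zeta)\phi(\zeta)^\T+\epsilon I_n$, whitened by their mean $T(C)+\epsilon I_n$. Each has norm $O(n/\epsilon)$, so a relative deviation of size $\epsilon$ has probability at most $ne^{-c\epsilon^3p/n}$. With $\epsilon=n^{-1/8}$, this shows that the Gram matrix of layer $\ell$ is $\trianglerighteq T(C)$. The same holds after omitting $O(\sqrt p)$ summands, which completes the induction.
\end{proof}

\section{From Training Inputs to Test Inputs}

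\begin{lem}\label{lem:transfer}
Assume (A.1), (A.2) and (A.4). Let $\cC$ be a deterministic class of continuous functions satisfying \eqref{eq:class}, and let $\mathcal H$ be the space of an invariant kernel. Let $e=e_1+e_2-h$, where $e_1\in\mathcal H$ and $e_2\in\cC$ may depend on the data. If $\|e_1\|_{\mathcal H}=o_P(\sqrt n)$ and $|e(X)|=o_P(\sqrt n)$, then $\|e\|_2=o_P(1)$.
\end{lem}

\begin{proof}
Condition on the teacher, which fixes $h$. We have $\|h\|_q=O_P(1)$ for each $q$, so we may treat the finitely many norms used below as bounded. By (A.2), $\mathfrak b^4\lesssim n^{1-2\varepsilon_0}$.

\emph{Convergence in $L^1$.} Choose $\epsilon_d\to0$ such that $\|e_1\|_{\mathcal H}\le\epsilon_d\sqrt n$ with probability tending to one. Symmetrization and contraction, over this ball and over $\cC$, give
\[
\E\sup_{e_1,e_2}\Big|\|e\|_1-\frac1n\sum_i|e(x_i)|\Big|\lesssim\epsilon_d+\mathfrak b\sqrt{\frac{\log n}n}+\frac{\|h\|_2}{\sqrt n}.
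\]
Hence $\|e\|_1=o_P(1)$. By Lemma~\ref{lem:harm}(b), we may replace $e_1$ by a polynomial $\pi$ of degree less than $m$. This changes $e$ by $o_P(1)$ both in $L^2(\tau)$ and in the empirical norm $e'\mapsto|e'(X)|/\sqrt n$.

\emph{Reduction to a finite class.} Symmetrization and contraction also show that squared empirical and population distances between members of $\cC$ agree uniformly, up to $O_P(\mathfrak b^2\sqrt{\log n/n})=o_P(1)$. Fix $\varepsilon>0$, and let $\cC_0$ be a maximal $\varepsilon$-separated subset of $\cC$ in $L^2(\tau)$. For a typical $X$ it is $\varepsilon/2$-separated in the empirical norm. Sudakov's inequality and \eqref{eq:class} therefore give
\[
\log\#\cC_0\lesssim\varepsilon^{-2}\mathfrak b^2\log n .
\]
For each $e_0\in\cC_0$, choose a polynomial $\pi_0$ of degree less than $m$ that minimizes the $L^1$ norm of $F=\pi_0+e_0-h$. These functions $F$ do not depend on $X$.

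Take $e_0$ within $\varepsilon$ of $e_2$. By minimality,
\[
\|\pi-\pi_0\|_1\le2\|\pi+e_0-h\|_1\le2\varepsilon+o_P(1).
\]
By norm equivalence and Lemma~\ref{lem:harm}(a), $e-F$ has size at most $C\varepsilon+o_P(1)$ in both the population and the empirical $L^2$ norm. In particular, $|F(X)|^2/n\le C\varepsilon^2+o_P(1)$.

\emph{A union bound.} Comparison with the zero polynomial gives $\|\pi_0\|_1\lesssim\mathfrak b$. So $\|F\|_q\lesssim\mathfrak b$ for each fixed $q$. Put $\Theta=\mathfrak b\,n^{\varepsilon_0/2}$. Taking $q$ large shows that truncating $F^2$ at $\Theta^2$ changes its mean by $o(1)$.

Suppose that the truncated mean is at least $\varepsilon^2$. By Chernoff's inequality, its empirical counterpart is less than half as large with probability at most $\exp(-n\varepsilon^2/(8\Theta^2))$. Since $n/\Theta^2\gtrsim\mathfrak b^2n^{\varepsilon_0}$, we can sum this over $\cC_0$. The selected $F$ therefore has $\|F\|_2\le C\varepsilon+o_P(1)$. The same bound holds for $e$, and $\varepsilon$ is arbitrary.
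\end{proof}

\section{The Error of KRR on the Residual}

\begin{lem}\label{lem:krr}
Assume (A.1), (A.3) and (A.4), and put $f^\circ=f_*-h$. Then
\[
\|f^\circ-\KRR[f^\circ(X)+z]\|_2^2\pconv\mathsf E(\gamma^I),\qquad \|1-\KRR[\mathbf 1]\|_2\pconv0 .
\]
\end{lem}

\begin{proof}
The function $\KRR[v]$ has Hilbert space norm $O(|v|)$, and $|\KRR[v](X)|\le|v|$. Both parts of Lemma~\ref{lem:harm} together give $\|\KRR[v]\|_2\le A_X|v|/\sqrt n$ for all $v$, with $A_X=O_P(1)$.

Write $\mathrm{err}(f)=\|f-\KRR[f(X)+z]\|_2$. Let $f$ be a random function, independent of $(X,z)$, with $\E f(x)f(x')=\sum_ka_kQ_k(x\cdot x'/d)$. Since $\mathrm{err}(f)^2$ is quadratic in $(f,z)$,
\begin{equation}\label{eq:linear}
\E[\mathrm{err}(f)^2\mid X]=\sum_ka_k\mathcal B_k(X)+\sigma_z^2\mathcal V(X).
\end{equation}
The coefficients do not depend on the law of $f$ or on $\sigma_z$, and $0\le\mathcal B_k\le2+2A_X^2$.

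To find their limits, take unit noise variance and $f=0$ or $f(x)=H_k(v\cdot x)$, with $v$ a uniform unit vector. In the latter case, the sequence of coefficients $a$ converges in $\ell^1$ to the indicator of degree $k$. The result of Hu and Lu gives the limit in probability of $\mathrm{err}(f)^2$. This limit passes to the conditional mean, because $\E[\mathrm{err}(f)^4\mid X]\lesssim(1+A_X)^4$. Hence $\mathcal B_k$ and $\mathcal V$ converge in probability to the coefficients of $\gamma_k$ and $\sigma_z^2$ in \eqref{eq:HL}. The case $k=0$ is the second claim.

For $f^\circ$, the Hermite expansion gives
\[
\E f^\circ(x)f^\circ(x')=\sum_\iota g_\iota^2\prod_jQ_{k_j}(x\cdot x'/d)^{\iota_j},
\]
summed over the $\iota$ with $\iota_j>0$ for some $j\notin I$. Each product is a convex combination of the $Q_k$. By the convergence of coefficients, its weight concentrates on $k=\sum_j\iota_jk_j$. So $(a_k)\to\gamma^I$ in $\ell^1$, and \eqref{eq:linear} converges in probability to $\mathsf E(\gamma^I)$.

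Finally, fix $X$ in the event of Lemma~\ref{lem:harm}(a). Then $\mathrm{err}(f^\circ)$ is a Lipschitz function of the Gaussian variables $(\xi,z)$, with constant $O((1+A_X)/\sqrt d)$. Its conditional variance is therefore $o_P(1)$, which proves the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

Take $I=\emptyset$. Proposition~\ref{prop:evidence} gives \eqref{eq:evidence}, and $\mathbf 1^\T R\mathbf 1\le1/\mu_0$ gives $\alpha\cdot h(X)=O_P(\sqrt n)$. By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:krr}, it suffices to prove \eqref{eq:hyp}. Define
\[
\Upsilon=\sup_{|w|\le n,\ |v|=1}\Big|\sum_i\alpha_i\,\phi'(w\cdot x_i/\sqrt d)\,(v\cdot x_i)\Big| .
\]
Outside an event of $\mathbb P_*$-probability at most $e^{-n}$, all rows of $W^1$ and $W^1+\Delta^1$ have norm at most $n$. The mean value theorem, applied to each neuron, then gives
\begin{equation}\label{eq:ups}
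\sup\ \E_*|(\tilde S-S)^\T\alpha|^2\le\frac{Bn\,\Upsilon^2}{pd}+o_P(1).
\end{equation}

Fix $w,v$, and write the sum in $\Upsilon$ as $Y=c\cdot\alpha=t\cdot y^\circ$, where $t=Rc$. We condition on $X$. The bounds below hold uniformly in $w,v$, up to factors $O_P(1)$ that depend only on $X$. By Lemma~\ref{lem:harm}(a), $|c|,|t|\lesssim\sqrt n$. The variable $Y$ is a centered function of $\xi$ and of the standardized noise.

For its gradient in these Gaussian variables, we have $\E|\nabla Y|^2=t^\T At+\sigma_z^2|t|^2$. Here $A$ is the matrix of the invariant kernel
\[
\E\big[g'(P_1(x))\,g'(P_1(x'))\big]\,Q_k(x\cdot x'/d).
\]
Its part of degree below $m$ is dominated by a constant multiple of $K$. The rest has bounded norm by Lemma~\ref{lem:harm}(b). Thus $A\preceq O_P(1)(K+\lambda I_n)$ and $\E|\nabla Y|^2\lesssim c^\T Rc\lesssim n$.

For a unit vector $v'$, the polynomial $(v'\cdot u_k)^2$ has degree $2k<m$ and $L^2$ norm $O(d^{-k})$. By Cauchy--Schwarz and Lemma~\ref{lem:harm}(a),
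\[
\|\nabla^2Y\|_\op\lesssim|t|\sup_{|v'|=1}\Big(\sum_i(v'\cdot u_k(x_i))^4\Big)^{1/2}\lesssim\frac n{d^k}.
\]
So $|\nabla Y|$ is Lipschitz with constant $O(n/d^k)$. The Maurey--Pisier inequality \cite{pisier} and Gaussian concentration give, for $q\ge2$,
\[
(\E|Y|^q)^{1/q}\lesssim\sqrt q\,(\E|\nabla Y|^q)^{1/q}\lesssim\sqrt{qn}+\frac{qn}{d^k}\lesssim\frac{qn}{d^k}.
\]

The pairs $(w,v)$ have an $n^{-2}$-net of size $e^{O(d\log n)}$. Since $Y$ is $O_P(n\sqrt d)$-Lipschitz in $(w,v)$, passing to the net changes $\Upsilon$ by $o_P(1)$. Taking $q\asymp d\log n$ gives $\Upsilon=O_P(nd^{1-k}\log n)$. The right-hand side of \eqref{eq:ups} is therefore
\[
n\cdot O_P\Big(\frac{n^2\log^2n}{p\,d^{2k-1}}\Big)+o_P(1)=o_P(n),
\]
which is \eqref{eq:hyp}. \qed

\end{document}
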